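# THE SPECTRUM SETS THE EXPONENT: PHASE TRANSITIONS FOR OPTIMAL STUDENTS OF SYNTHETIC DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A student that sees only samples from a fitted teacher can end up closer to the truth than the teacher. For a Gaussian maximum likelihood teacher with $n$ real samples per dimension, a student that rescales its sample covariance is known to need about $n^2$ synthetic samples per dimension, whatever the true covariance. We ask which distributions let the *best* student win sooner, and by how much. In the high-dimensional limit with unknown eigenvectors, we compute the smallest Kullback–Leibler (KL) risk of any student and attain it without knowing the population spectrum. We then find the phase boundary as $n\to\infty$, with its sharp constant, for every spectrum bounded away from zero and infinity. It is governed by one explicit integral that measures how the eigenvalues cluster. The boundary is linear exactly when the spectrum has an atom, and quadratic exactly when it has a density in $L^3$. Every exponent in between occurs: a regular fractal spectrum of dimension $\alpha$ gives $n^{2/(2-\alpha)}$. Stationary time series with nondegenerate spectral densities, including AR(1), obey a *five-thirds law*.

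## 1 INTRODUCTION

Synthetic data carry no information about the truth beyond what their generator already holds. A student can still improve on the generator by correcting its systematic errors, provided that the correction outweighs the new sampling noise.

Anonymous (2026) made this trade-off exact for Gaussian models. The *teacher* is $\mathcal N(0,\Sigma_0)$, where $\Sigma_0$ is the sample covariance of $N_0$ draws from $p_*=\mathcal N(0,\Sigma_*)$ on $\mathbb R^d$. The *student* receives $N_1$ draws from the teacher, arranged as $X_1\in\mathbb R^{d\times N_1}$, and outputs a multiple of $S=X_1X_1^\top/N_1$. The best multiple beats the teacher in expected KL divergence once $N_1$ exceeds roughly $N_0^2/d$.

That boundary does not involve $\Sigma_*$, because a rescaled sample covariance has the same risk for every $\Sigma_*$. Yet the teacher's errors are not always equally easy to detect. Sampling pushes nearby eigenvalues apart, and a student can undo more of this when the true eigenvalues are crowded.

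> **Research Question.** For a given true spectrum, how many synthetic samples does the best student need to beat its teacher? Which property of the spectrum determines the exponent?

Our contributions are the following.

1. **Optimal Risk.** We find the limiting risk of the best student. The lower bound covers non-Gaussian students that are told the true eigenvalues. The matching student is Gaussian and is not told them.
2. **Sharp Phase Boundary.** We express the boundary through one integral of the population spectrum, with no smoothness assumption.
3. **No Universal Exponent.** We characterize the linear and quadratic regimes and realize every exponent between them.
4. **Stationary Data.** For Toeplitz covariances with nondegenerate spectral density, the boundary has order $N_0^{5/3}d^{-2/3}$. We give the constant for AR(1).

**Relation to prior work.** Our student uses nonlinear shrinkage (Ledoit & Péché, 2011; Ledoit & Wolf, 2012). Its shrinkage function is a special case of the multiplicative denoiser of Bun et al. (2016), derived rigorously by Février et al. (2024), and we do not claim it as new. In additive matrix denoising, the error is known in terms of the cubed density of the *noisy* spectrum (Maillard et al., 2022; Pourkamali et al., 2023). Its first-order small-noise behaviour depends only on atoms (He et al., 2026). Without atoms, teacher and student tie at that order, so those results do not locate the boundary. Our main step determines the next term, which can have any order between one and two, directly from the *population* spectrum.

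**Outline.** § 2 gives the optimal risk and the phase boundary. § 3 derives the exponents, and § 4 concludes. Further credits and all proofs are in the appendix.

## 2 PHASE TRANSITION FOR OPTIMAL STUDENTS

We begin with the data model and the class of students.

> **Assumption 1** (True distribution). *$\Sigma_*=OD_dO^\top$, where $O$ is an unknown orthogonal matrix. The eigenvalues of $D_d$ lie in a fixed interval $[a,b]\subset(0,\infty)$, and their empirical law converges weakly to $\mu$. As $d\to\infty$, $N_i/d\to n_i\in(1,\infty)$.*

Write $q_i=1/n_i$ and $Q=q_0+q_1$.

> **Hypothesis 1** (Arbitrary student). *A student is any measurable, possibly randomized, map from $X_1$ to a probability density $\hat p$ on $\mathbb R^d$. It may depend on $N_0$ and $D_d$.*

> **Definition 1** (Optimal risk). $\displaystyle \mathcal R_d:=\frac1d\,\inf_{\hat p}\,\sup_O\ \mathbb E\,\mathsf{KL}(p_*\,\|\,\hat p)$.

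The supremum expresses that the eigenvectors are unknown. A rotation-equivariant student, such as a multiple of $S$, has the same risk for every $O$. For such students our lower bounds hold at each individual $\Sigma_*$.

The teacher's KL divergence per dimension converges, almost surely and in mean, to
$$T(n_0)=\frac12\Big[\frac{q_0}{1-q_0}+\ell(q_0)\Big],\qquad \ell(q):=-1-\frac{1-q}{q}\ln(1-q)\tag{1}$$
(see Fact 2 in § B).

### 2.1 The best achievable risk

For a law $\rho$ on $(0,\infty)$, let $t_\rho(z)=\int\frac{x}{z-x}\,\rho(dx)$. Let $\nu$ be the limiting spectral law of $S$, obtained from $\mu$ by applying the Marchenko–Pastur map twice. Put $t=t_\nu$, extended continuously from the upper half-plane $\mathbb C^+$ to the real line. Define
$$\xi(\lambda):=\lambda\,\frac{1-q_0q_1|t(\lambda)|^2}{|1+q_0t(\lambda)|^2\,|1+q_1t(\lambda)|^2}.\tag{2}$$

For $\varepsilon>0$, obtain $\hat\xi_\varepsilon$ from (2) by replacing $t(\lambda)$ with $\frac1d\operatorname{tr}S(\lambda+i\varepsilon-S)^{-1}$ and clipping the result to $[\varepsilon,1/\varepsilon]$. The *shrinkage student* outputs $\mathcal N(0,\hat\xi_\varepsilon(S))$. It uses only $S$ and the two sample-size ratios. The next theorem is proved in § C.

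**Theorem 1** (Optimal risk). *Under Assumption 1 and Hypothesis 1, let*
$$R_\mu(n_0,n_1):=\frac12\Big[\int\ln\xi\,d\nu-\int\ln x\,\mu(dx)\Big].\tag{3}$$

1. ***No student does better.*** *$\liminf_d\mathcal R_d\ge R_\mu(n_0,n_1)$.*
2. ***Shrinkage attains the bound.*** *The shrinkage student's KL divergence per dimension converges, almost surely and in mean, to a constant. This constant tends to $R_\mu(n_0,n_1)$ as $\varepsilon\to0$.*

*In particular, $\mathcal R_d\to R_\mu(n_0,n_1)$.*

**Remarks.** A student may discard samples, so $R_\mu$ is nonincreasing in $n_1$. There is therefore a single phase boundary,
$$h_\mu(n):=\inf\{n_1>1:\ R_\mu(n,n_1)<T(n)\}.$$
Above it, the shrinkage student with small $\varepsilon$ beats the teacher by order $d$ with probability tending to one. Below it, no student gains order $d$ in expectation for every $O$.

### 2.2 The phase boundary

Formula (3) depends on $\mu$ through two nested fixed-point equations. The following quantity makes the dependence explicit.

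> **Definition 2** (Clustering functional). *Let $\tilde\mu$ be the law of $\ln x$ under $\mu$. Put*
> $$F(u,\theta):=\int\frac{\tilde\mu(dy)}{(u-y)^2+\theta^2},\qquad G_\mu(n):=\frac8\pi\int_{\mathbb R}\int_0^\infty\theta^2\,\big(F(u,\theta)-n\big)_+\,d\theta\,du .\tag{4}$$

Roughly, $F(u,\theta)>n$ says that the log-eigenvalues near $u$ are too crowded at scale $\theta$ to be resolved with $n$ samples per dimension. Let $\kappa:=\sum_x\mu(\{x\})^2$. Our main result is proved in § D.

**Theorem 2** (Sharp phase boundary). *In the setting of Theorem 1, the following hold.*

1. ***KL gap.*** *For $Q$ below an absolute constant, and with an absolute constant in the error term,*
$$4(R_\mu-T)=\underbrace{q_1}_{\text{student noise}}-\underbrace{G_\mu(1/Q)}_{\text{clustering gain}}-\underbrace{\frac{5q_0^2-(q_0-q_1)^2}{3}}_{\text{independent of }\mu}+O\Big(\sqrt Q\,\big[Q^2+G_\mu(1/Q)\big]\Big).\tag{5}$$
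2. ***Boundary.*** *If $\mu$ is not a point mass, then as $n\to\infty$,*
$$h_\mu(n)=(1+o(1))\;\frac{1-\kappa}{G_\mu(n)+\frac{4}{3n^2}}.\tag{6}$$

**Remarks.** The rescaled students of Anonymous (2026) have boundary $(1+o(1))n^2$ for every $\mu$. Equation (6) gives the boundary over all students, for each spectrum separately. The proof also shows that failure is strict: for fixed $c<1$, large $n_0$ and $n_1\le c\,h_\mu(n_0)$, we have $R_\mu>T$. A point mass is excluded because then $R_\mu=0$.

## 3 NO UNIVERSAL EXPONENT

We now evaluate (6). Call $\mu$ *$\alpha$-regular* if there are $c,C>0$ such that $cr^\alpha\le\mu([x-r,x+r])\le Cr^\alpha$ for all $x\in\operatorname{supp}\mu$ and $0<r\le1$. The next corollary is proved in § E.

**Corollary 1** (Three regimes). *Suppose $\mu$ is not a point mass, and let $n\to\infty$.*

1. ***Linear exactly when there is an atom.*** *$h_\mu(n)/n\to1/\kappa-1$, read as $\infty$ if $\kappa=0$.*
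2. ***Quadratic exactly when there is an $L^3$ density.*** *If $\tilde\mu$ has a density $p\in L^3$, then*
$$\frac{h_\mu(n)}{n^2}\to\frac{3}{4\big(1+\pi^2\int p^3\big)}.$$
*Otherwise $h_\mu(n)/n^2\to0$.*
3. ***Every intermediate exponent.*** *If $\mu$ is $\alpha$-regular with $0<\alpha<1$, then $h_\mu(n)=\Theta\big(n^{2/(2-\alpha)}\big)$.*

**Remarks.** With $m$ distinct eigenvalues of equal multiplicity, the boundary is $N_1\approx(m-1)N_0$. If $\kappa>1/2$, the student wins with *fewer* samples than the teacher had. A shifted middle-thirds Cantor spectrum gives the exponent $2/(2-\log_32)\approx1.46$. For every spectrum, the optimal budget is asymptotically less than three quarters of the budget under rescaling.

**Implications for stationary data.** Fractional exponents also arise in standard models. Let $f$ be the spectral density of a stationary Gaussian sequence, and let $D_d$ have the eigenvalues of its $d\times d$ Toeplitz covariance. The next corollary is proved in § F.

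**Corollary 2** (Five-thirds law). *Suppose $f$ is positive and $C^2$ on the circle, with $f''\ne0$ at every critical point. Then $h_\mu(n)\sim n^{5/3}/C_f$ for some $C_f\in(0,\infty)$. If the only critical points are $0$ and $\pi$, then, with $g=\ln f$ and $\mathrm B$ the beta function,*
$$C_f=\frac{3\,\mathrm B(1/6,\,3/2)}{10\pi}\Big(|g''(0)|^{-4/3}+|g''(\pi)|^{-4/3}\Big).\tag{7}$$

**Remarks.** For the AR(1) covariance $\varrho^{|i-j|}$ with $0<\varrho<1$, the two curvatures are $2\varrho/(1\mp\varrho)^2$. At $\varrho=1/2$ the boundary is $N_1\approx0.617\,N_0^{5/3}d^{-2/3}$. The student makes no use of stationarity. Its gain comes from the accumulation of eigenvalues at the critical values of $f$.

## 4 CONCLUSIONS

The synthetic budget needed to overtake a Gaussian maximum likelihood teacher is determined by the clustering of the true eigenvalues. It ranges from linear to quadratic in the real budget, and (6) gives it with the sharp constant. Our statements take $d\to\infty$ first and then $N_0/d\to\infty$. They assume Gaussian data, a bounded condition number and unknown eigenvectors. We do not quantify how large $d$ must be for a given ratio $N_0/d$.

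**AI use statement.** This paper, including its proofs, was written by an AI system. No numerical experiments were run.

## A RELATED WORKS

**Optimality of shrinkage.** Février et al. (2024) prove squared-error optimality of the free denoiser among fixed continuous spectral functions. Lin & Pan (2024) control individual eigenvector overlaps after one round of sampling, under regularity conditions on the spectrum. Lemma 2 below is a weaker, averaged statement that needs no such conditions. Lecoiu et al. (2026) connect distillation with spectral shrinkage in regression.

**Free probability.** Up to normalization, the integral of a cubed density is the free Fisher information of Voiculescu (1993). The number $1-\kappa$ is his free entropy dimension (Voiculescu, 1994). The level curves of $F$ appear in Biane (1997). Lemma 5 is the classical Hardy–Stein identity on a strip. We have not seen the functional (4) or the identity (15) elsewhere.

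## B RANDOM MATRIX PRELIMINARIES

Write $\tau=\frac1d\operatorname{tr}$ and $K=\Sigma_0^{-1}$. We use two standard facts.

**Fact 1** (Silverstein, 1995; Silverstein & Choi, 1995; Rubio & Mestre, 2011). *Let $C_d$ be deterministic covariances with spectra in a fixed compact subset of $(0,\infty)$ and limiting spectral law $\rho$. Let $\hat C$ be the sample covariance of $N$ draws from $\mathcal N(0,C_d)$, with $d/N\to q\in(0,1)$.*

- *The spectral law of $\hat C$ converges almost surely to a law $\rho'$ with a density, and $t_{\rho'}$ extends continuously to $\mathbb C^+\cup\mathbb R$.*
- *For $z\in\mathbb C^+$, the equation $z=\omega(1+qt_\rho(\omega))$ has a unique solution $\omega\in\mathbb C^+$, and $t_{\rho'}(z)=t_\rho(\omega)$.*
- *For deterministic $A_d$ of bounded norm, $\tau\big(A_d[z(z-\hat C)^{-1}-\omega(\omega-C_d)^{-1}]\big)\to0$ almost surely.*

**Fact 2** (Bai & Silverstein, 2010; for tail bounds, Halko et al., 2011, § 10). *If $C_d$ is the identity, then almost surely the extreme eigenvalues of $\hat C$ tend to $(1\pm\sqrt q)^2$, $\tau(\hat C^{-1})\to1/(1-q)$, and $\tau(\ln\hat C)\to\ell(q)$. Each fixed moment of $\|\hat C\|$ and $\|\hat C^{-1}\|$ is bounded for large $d$.*

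Fix a compact interval $I\subset(0,\infty)$ whose interior almost surely contains the spectrum of $S$ for large $d$. The moment bounds justify taking expectations in the almost sure limits below. Multiplicativity of determinants gives
$$\int\ln\lambda\,d\nu=\int\ln x\,d\mu+\ell(q_0)+\ell(q_1).\tag{8}$$

**Lemma 1.** *For $\omega\in\mathbb C^+$, put*
$$Z(\omega)=\omega\prod_{i=0}^1(1+q_it_\mu(\omega)),\qquad\varphi(\omega)=\arg\omega+\sum_{i=0}^1\arg(1+q_it_\mu(\omega)).$$

1. *$Z$ maps $\{\varphi>0\}$ conformally onto $\mathbb C^+$. On this set, $\arg Z=\varphi$ and $t\circ Z=t_\mu$.*
2. *On $\mathbb C^+\cup\mathbb R$ we have $q_i|t|^2\le1$ for $i=0,1$. Hence $|t|^2\le2/Q$.*
3. *Let $k(\lambda)=(1+q_1+2q_1\operatorname{Re}t(\lambda))/\lambda$. For $f$ continuous or the indicator of an interval, almost surely*
$$\tau(\Sigma_*f(S))\to\int f\xi\,d\nu,\qquad\tau(Kf(S))\to\int fk\,d\nu .$$

*Proof.* Let $\nu_0$ be the limiting law of $\Sigma_0$. Put $Z_0(\omega)=\omega(1+q_0t_\mu(\omega))$ and $Z_1(\omega)=\omega(1+q_1t_{\nu_0}(\omega))$. By Fact 1, $Z=Z_1\circ Z_0$ is a bijection from $\{\omega:Z_0(\omega),Z(\omega)\in\mathbb C^+\}$ onto $\mathbb C^+$, and $t\circ Z=t_\mu$ there. Since $\operatorname{Im}t_\mu<0$, each $\arg(1+q_it_\mu)$ lies in $(-\pi,0)$. So this set is $\{\varphi>0\}$, which proves item 1.

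Next,
$$\operatorname{Im}Z_0(\omega)=\operatorname{Im}\omega\,\Big(1-q_0\int\frac{x^2}{|\omega-x|^2}\,d\mu\Big).$$
When this is positive, Cauchy–Schwarz gives $q_0|t_\mu(\omega)|^2<1$. The same argument for $Z_1$ completes item 2.

For item 3, fix $z=Z(\omega)$. Apply Fact 1 to $S$ conditionally on $\Sigma_0$, and then to $\Sigma_0$. With $t=t(z)$,
$$\tau\big(\Sigma_*(z-S)^{-1}\big)\to\frac{\omega t}{z}=\frac{t}{(1+q_0t)(1+q_1t)},$$
$$\tau\big(KS(z-S)^{-1}\big)\to\frac{1+t}{Z_0(\omega)}=\frac{(1+t)(1+q_1t)}{z}.$$
The corresponding weighted spectral measures therefore converge weakly, to limits dominated by a multiple of $\nu$. By Stieltjes inversion, their densities relative to $\nu$ are the imaginary parts of these expressions at $z=\lambda$, divided by $\operatorname{Im}t(\lambda)/\lambda$. The ratios are $\xi(\lambda)$ and $\lambda k(\lambda)$. □

## C PROOF OF THEOREM 1

**Attainment.** By Lemma 1(2), $\xi$ is positive and continuous on $I$. Almost surely, $\hat\xi_\varepsilon$ converges uniformly on $I$ to the clipped function $\xi_\varepsilon$ defined with $t(\lambda+i\varepsilon)$. The Gaussian KL formula and Lemma 1(3) give
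$$\frac1d\mathsf{KL}\big(p_*\,\|\,\mathcal N(0,\hat\xi_\varepsilon(S))\big)\to\frac12\int\Big(\frac{\xi}{\xi_\varepsilon}-1+\ln\xi_\varepsilon\Big)d\nu-\frac12\int\ln x\,d\mu .$$
The left side is bounded because of the clipping, and its law does not depend on $O$. As $\varepsilon\to0$, $\xi_\varepsilon\to\xi$ uniformly on $I$. This proves item 2.

For the lower bound, we show that a student cannot usefully distinguish directions within a narrow spectral window of $S$. Partition $I$ into $L$ intervals $I_l$ of length $\delta=|I|/L$ and midpoint $m_l$. Let $\Pi_l$ be the spectral projector of $S$ for $I_l$, and put $K_l=\Pi_l(K-k(m_l))\Pi_l$.

**Lemma 2.** $\displaystyle\lim_{L\to\infty}\limsup_{d\to\infty}\frac1d\,\mathbb E\sum_l\|K_l\|_F^2=0$.

*Proof.* Conditionally on $\Sigma_0$, Gaussian integration by parts gives $\mathbb E[(KX_1)_{ij}\,g]=\mathbb E[\partial g/\partial(X_1)_{ij}]$ for polynomial $g$. Apply this to $\operatorname{tr}(KX_1X_1^\top M)/(N_1d)$ with $M=S^mKS^{m'}$. Differentiating $X_1^\top$ contributes $\tau(M)$. Each term $A\,(dS)\,B$ in the differential of $M$ contributes $\frac d{N_1}\tau(AS)\tau(B)+\frac1{N_1}\tau(AB^\top S)$. Hence
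$$\begin{aligned}\mathbb E\,\tau(KS^{m+1}KS^{m'})={}&\mathbb E\,\tau(KS^{m+m'})+\frac d{N_1}\,\mathbb E\sum_{j=1}^{m}\tau(S^j)\,\tau(KS^{m+m'-j})\\&+\frac d{N_1}\,\mathbb E\sum_{j=1}^{m'}\tau(KS^{m+j})\,\tau(S^{m'-j})+O(1/d).\end{aligned}$$

Let $K_{ij}$ be the entries of $K$ in an eigenbasis of $S$, with eigenvalues $\lambda_i$. Consider the measures $\mathbb E\frac1d\sum_{i,j}K_{ij}^2\,\delta_{(\lambda_i,\lambda_j)}$. By Fact 2 they have bounded mass, and polynomial integrals outside $I^2$ vanish in the limit. By the last display and Lemma 1(3), any subsequential limit $\mathcal M$ satisfies
$$\begin{aligned}\int xf(x,y)\,d\mathcal M={}&\int f(x,x)k(x)\,d\nu(x)\\&+q_1\iint k(x)\,\frac{y[f(x,x)-f(y,x)]+x[f(x,x)-f(x,y)]}{x-y}\,d\nu(x)\,d\nu(y)\end{aligned}$$
for $f=x^my^{m'}$. Polynomial approximation extends this to $f\in C^1(I^2)$.

Take $f(x,y)=\chi(x-y)$, where $\chi(s)=\delta^2/(s^2+\delta^2)$. The right side becomes
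$$A_\delta=\int k(x)\Big[1+q_1\int\big(1-\chi(x-y)\big)\,d\nu(y)+2q_1\operatorname{Re}t(x+i\delta)\Big]d\nu(x).$$
This does not depend on the subsequence. Since $\nu$ has no atoms, $A_\delta\to\int xk^2d\nu$ as $\delta\to0$. Expanding the square and using Lemma 1(3) again,
$$\mathbb E\,\frac1d\sum_{\lambda_i,\lambda_j\in I}\lambda_i\,\chi(\lambda_i-\lambda_j)\big(K_{ij}-k(\lambda_i)\mathbf 1_{i=j}\big)^2\ \longrightarrow\ A_\delta-\int xk^2\,d\nu .$$
Within a window, $\lambda_i\chi(\lambda_i-\lambda_j)\ge\frac12\min I$. Uniform continuity of $k$ on $I$ lets us replace $k(\lambda_i)$ by $k(m_l)$. □

**Lemma 3.** *Let $V_1,\dots,V_L$ be mutually orthogonal subspaces of dimensions $d_l$, and let $r=d-\sum d_l$. Let $\sigma_l$ be the average eigenvalue of the compression of $\Sigma_*$ to $V_l$. If a density $\tilde p$ is invariant under $\prod_lO(V_l)$, then*
$$-\mathbb E_{x\sim p_*}\ln\tilde p(x)\ge\sum_l\frac{d_l}2\ln(2\pi e\sigma_l)+\frac r2\ln(2\pi ea)-o(d),$$
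*where the error depends only on $d,a,b,L$.*

*Proof.* Discard zero-dimensional subspaces. Let $\rho_l$ be the norm of the projection of $x$ on $V_l$, and let $x_\perp$ be the remaining component. In polar coordinates, $\tilde p$ is a probability density in $(\rho,x_\perp)$ divided by $\prod_l|\mathbb S^{d_l-1}|\rho_l^{d_l-1}$. With $\mathsf h$ denoting differential entropy, Gibbs' inequality gives
$$-\mathbb E\ln\tilde p(x)\ge\mathsf h(\rho,x_\perp)+\sum_l\Big[\ln|\mathbb S^{d_l-1}|+(d_l-1)\,\mathbb E\ln\rho_l\Big].$$

Write $x=x'+\sqrt a\,z$, with $z$ standard Gaussian and independent of $x'$. Given $x'$, the variables $\rho_1,\dots,\rho_L,x_\perp$ are independent. Each $\rho_l/\sqrt a$ is then a mixture of chi laws, whose densities are bounded by an absolute constant. Conditioning reduces entropy, so $\mathsf h(\rho,x_\perp)\ge\frac r2\ln(2\pi ea)-O(L)$.

The variable $Y=\rho_l^2/(d_l\sigma_l)$ has mean $1$ and variance $O(1/d_l)$. It lies between $a/b$ and $b/a$ times a $\chi^2_{d_l}/d_l$ variable. So $\mathbb E\ln Y$ is bounded and tends to $0$ uniformly as $d_l\to\infty$. By Stirling's formula, each bracket equals $\frac{d_l}2\ln(2\pi e\sigma_l)+o(d)$. □

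**Lower bound.**

*Step 1 (symmetrization).* The law of $X_1$ given $S$ does not depend on $\Sigma_0$ or $\Sigma_*$. Average the student's density over this law and over its own randomness. Then average $\hat p(Ux\mid USU^\top)$ over Haar orthogonal $U$. By convexity of KL, neither operation increases the worst-case risk. So we may assume that $\hat p(Ux\mid USU^\top)=\hat p(x\mid S)$ for all orthogonal $U$.

*Step 2 (good subspaces).* Fix $\eta>0$ and let $\mathcal F=\sigma(\Sigma_0,\Pi_1,\dots,\Pi_L)$. Let $V_l$ be the span of the eigenvectors of $K_l$ in the range of $\Pi_l$ with eigenvalues in $[-\eta,\eta]$. These subspaces are $\mathcal F$-measurable, and
$$r\le\#\{i:\lambda_i\notin I\}+\eta^{-2}\sum_l\|K_l\|_F^2 .\tag{9}$$

*Step 3 (reflections change the likelihood little).* Let $U=\prod_lU_l$, where each $U_l$ is either the identity or the reflection along a unit vector $v_l\in V_l$. Put $S_l=(S-m_l)\Pi_l$, so that $\|S_l\|\le\delta/2$. Then $USU-S=\sum_l(U_lS_lU_l-S_l)$, and each summand is traceless and supported in its window. Summing over the reflected windows,
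$$|\operatorname{tr}K(USU-S)|=4\Big|\sum_l\big[(v_l^\top S_lv_l)(v_l^\top K_lv_l)-v_l^\top S_lK_lv_l\big]\Big|\le4L\delta\eta=4|I|\eta .$$

Take as reference measure the white Wishart law conditioned on the projectors $\Pi_l$. It is invariant under $S\mapsto USU$. Relative to it, the law of $S$ given $\mathcal F$ has density proportional to $\exp\big(\frac{N_1}2(\operatorname{tr}S-\operatorname{tr}KS)\big)$. Hence the conditional laws of $S$ and $USU$ have likelihood ratio between $e^{-\Delta}$ and $e^{\Delta}$, where $\Delta=2N_1|I|\eta$.

Put $\bar p(x)=\mathbb E[\hat p(x\mid S)\mid\mathcal F]$. Equivariance gives
$$\bar p(Ux)=\mathbb E[\hat p(x\mid USU)\mid\mathcal F]\ge e^{-\Delta}\bar p(x).$$
Any two points in an orbit of $\prod_lO(V_l)$ are exchanged by such a $U$. So the orbit average $\tilde p$ of $\bar p$ satisfies $\bar p\le e^\Delta\tilde p$. By convexity,
$$\mathbb E[\mathsf{KL}(p_*\|\hat p)\mid\mathcal F]\ge\mathsf{KL}(p_*\|\bar p)\ge\mathsf{KL}(p_*\|\tilde p)-\Delta.\tag{10}$$

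*Step 4 (limits).* Let $e_l=\operatorname{tr}\Pi_l$ and $\bar\sigma_l=\operatorname{tr}(\Sigma_*\Pi_l)/e_l$, omitting empty windows. Since $d_l|\sigma_l-\bar\sigma_l|\le(b-a)(e_l-d_l)$, we have $\sum d_l\ln\sigma_l\ge\sum e_l\ln\bar\sigma_l-Cr$, with $C=C(a,b)$. Lemma 1(3) and Jensen's inequality give
$$\frac1d\sum_le_l\ln\bar\sigma_l\to\sum_l\nu(I_l)\ln\frac{\int_{I_l}\xi\,d\nu}{\nu(I_l)}\ge\int\ln\xi\,d\nu .$$
Combine this with (10), Lemma 3 and $\mathsf h(p_*)=\frac12\ln\det(2\pi e\Sigma_*)$. We obtain
$$\liminf_d\mathcal R_d\ge R_\mu(n_0,n_1)-C\limsup_d\frac{\mathbb Er}{d}-2n_1|I|\eta .$$
Let $L\to\infty$, using (9) and Lemma 2, and then let $\eta\to0$. □

## D PROOF OF THEOREM 2

All $O(\cdot)$ constants in this section are absolute. Put $J=\int(\operatorname{Im}t)^2d\nu$. Since $d\nu=-\operatorname{Im}t\,d\lambda/(\pi\lambda)$, we have $J=\pi^2\int p_\nu^3$, where $p_\nu$ is the density of $\ln\lambda$ under $\nu$. We first express the risk through $J$, and then express $J$ through $\mu$.

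**Lemma 4.** *For small $Q$,*
$$4R_\mu=Q+\tfrac13(q_0-q_1)^2-\tfrac43Q^2J+O\big(Q^{5/2}(1+J)\big).$$

*Proof.* For $m\ge1$, the function $t(z)^m/z$ is analytic off $\operatorname{supp}\nu\cup\{0\}$. It is $O(|z|^{-2})$ at infinity and has residue $(-1)^m$ at $0$. Shrinking a contour onto the support gives $\int\operatorname{Im}(t^m)\,d\lambda/(\pi\lambda)=(-1)^m$. The cases $m=2,3$ read
$$\int\operatorname{Re}t\,d\nu=-\frac12,\qquad\int(\operatorname{Re}t)^2d\nu=\frac{1+J}3 .$$
Hence $\int\operatorname{Re}(t^2)\,d\nu=(1-2J)/3$ and $\int|t|^2d\nu=(1+4J)/3$.

By Lemma 1(2), $Q|t|\le\sqrt{2Q}$. We may therefore expand (2) uniformly:
$$\ln\frac{\xi(\lambda)}\lambda=-2Q\operatorname{Re}t+(q_0^2+q_1^2)\operatorname{Re}(t^2)-q_0q_1|t|^2+O(Q^{5/2}|t|^2).$$
Integrate against $\nu$, and use (8) with $\ell(q)=-q/2-q^2/6+O(q^3)$. □

For a compactly supported law $\rho$ on $(0,\infty)$, define on the strip $0<\theta<\pi$
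$$P_\rho(u,\theta):=-\operatorname{Im}t_\rho(e^{u+i\theta})=\int\frac{\sin\theta}{2\cosh(u-\ln x)-2\cos\theta}\,\rho(dx).$$
This function is positive and harmonic. It extends smoothly to $\theta=\pi$, where it vanishes, and it decays exponentially in $|u|$. Integrating and differentiating the kernel gives
$$\int P_\rho\,du=\pi-\theta,\qquad|\nabla P_\rho|\le P_\rho/\sin\theta.\tag{11}$$
Double integrals involving $P_\rho$ are over the strip.

**Lemma 5.** *If $\ln x$ has a density $p\in L^3$ under $\rho$, then $\frac6\pi\iint\theta\,P_\rho|\nabla P_\rho|^2=\pi^2\int p^3$. Otherwise the left side is infinite.*

*Proof.* Let $m(\theta)=\int P_\rho^3\,du$. The Laplacian of $P_\rho^3$ is $6P_\rho|\nabla P_\rho|^2$, so $m''=6\int P_\rho|\nabla P_\rho|^2du$. Also $m(\pi)=m'(\pi)=0$. Thus $m(\epsilon)=\int_\epsilon^\pi(\theta-\epsilon)m''(\theta)\,d\theta$, which increases to $6\iint\theta P_\rho|\nabla P_\rho|^2$ as $\epsilon\downarrow0$.

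The kernel divided by $\pi$ is an approximate identity. So $m(0+)=\pi^3\int p^3$ when $p\in L^3$. Conversely, if $m(0+)$ is finite, weak compactness yields a density in $L^3$. □

The next lemma is the main step.

**Lemma 6.** *For small $Q$,*
$$\tfrac43Q^2J=G_\mu(1/Q)\,\big(1+O(\sqrt Q)\big).\tag{12}$$
*Moreover, as $n\to\infty$:*

1. *$G_\mu(n')/G_\mu(n)\to1$ whenever $n'/n\to1$.*
2. *$n^2G_\mu(n)\to\frac{4\pi^2}3\int p^3$ if $\tilde\mu$ has a density $p\in L^3$, and $n^2G_\mu(n)\to\infty$ otherwise.*

*Proof.* Write $P=P_\mu$ and $\omega=e^{u+i\theta}$, and define
$$\mathcal J(s):=\frac6\pi\iint(\theta-sP)_+\,P\,|\nabla P|^2 .$$

*Step 1 (pull back to the population).* Apply Lemma 5 to $\nu$, and change variables by the map $Z$ of Lemma 1. The measure $|\nabla P|^2du\,d\theta$ is conformally invariant, so
$$J=\frac6\pi\iint\varphi_+\,P\,|\nabla P|^2 .\tag{13}$$
Wherever $|t_\mu(\omega)|\le3/\sqrt Q$, we have
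$$\theta-\varphi=\sum_i\arctan\frac{q_iP}{1+q_i\operatorname{Re}t_\mu}\in[s_-P,\ s_+P],\qquad s_\pm:=Q(1\pm C\sqrt Q),$$
for an absolute constant $C$.

The bound $|t_\mu|\le3/\sqrt Q$ holds on $\{\varphi>0\}$ by Lemma 1. We claim it also holds on $\{\theta>s_+P\}$. If $\theta\ge\pi/2$, then $|\omega-x|\ge x$, so $|t_\mu|\le1$. If $\theta<\pi/2$, splitting the integral at $x=2|\omega|$ gives
$$|t_\mu|^2\le\int\frac{x^2}{|\omega-x|^2}\,d\mu\le4+2\int\frac{x|\omega|}{|\omega-x|^2}\,d\mu=4+\frac{2P}{\sin\theta}\le4+\frac\pi Q\le\frac9Q .$$
Therefore $(\theta-s_+P)_+\le\varphi_+\le(\theta-s_-P)_+$ on the whole strip. By (13),
$$\mathcal J(s_+)\le J\le\mathcal J(s_-).\tag{14}$$

*Step 2 (remove the gradient).* Fix $s>0$ and put $\psi=sP$. We claim that
$$\iint(\theta-\psi)_+\,\psi\,|\nabla\psi|^2=\iint\theta\,(\psi-\theta)_+ .\tag{15}$$
Define $C^1$ functions of $(\theta,\psi)$ by
$$(A,B)=\begin{cases}\big(\theta\psi^2/2-\psi^3/3,\ \ -\psi^3/6\big),&\psi\le\theta,\\[2pt] \big(\theta^3/6,\ \ \theta^3/3-\theta^2\psi/2\big),&\psi\ge\theta.\end{cases}$$
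Their partial derivatives satisfy
$$A_\psi=(\theta-\psi)_+\psi,\qquad A_\theta+B_\psi=0,\qquad B_\theta=-\theta(\psi-\theta)_+ .$$
Since $\psi$ is harmonic,
$$\operatorname{div}(A\nabla\psi+B\nabla\theta)=(\theta-\psi)_+\,\psi\,|\nabla\psi|^2-\theta(\psi-\theta)_+ .$$
The vector field vanishes at $\theta=\pi$ and decays as $|u|\to\infty$. We have $|A|\le\theta^3/6$ and $|B|\le\theta^2\psi/2$. By (11), the flux through $\theta=\epsilon$ is therefore $O(s\epsilon^2)$. The divergence theorem and $\epsilon\downarrow0$ prove (15).

With $s=1/n$, identity (15) says
$$\tilde G(n):=\frac{4}{3n^2}\,\mathcal J(1/n)=\frac8\pi\iint\theta^2\Big(\frac P\theta-n\Big)_+ .$$
The last expression shows that $\tilde G$ is finite and nonincreasing. The middle one shows that $n^2\tilde G(n)$ is positive and nondecreasing. Hence
$$1\le\tilde G(n')/\tilde G(n)\le(n/n')^2\qquad\text{for }n'\le n.\tag{16}$$

*Step 3 (compare kernels).* The function $(e^w-1)^{-1}-w^{-1}$ is real on $\mathbb R$ and has bounded derivative on $|\operatorname{Im}w|\le\pi$. Its imaginary part there is thus $O(|\operatorname{Im}w|)$. Taking $w=u-y+i\theta$ and integrating against $\tilde\mu$ gives $|P/\theta-F|\le C_0$ on the strip, with $C_0$ absolute.

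Also $F\le\theta^{-2}$, so for $n\ge1$ the integrand of (4) vanishes when $\theta\ge1$. For large $n$ it follows that $\tilde G(n+C_0)\le G_\mu(n)\le\tilde G(n-C_0)$. By (16),
$$G_\mu(n)=\tilde G(n)\,(1+O(1/n)).$$
Together with (14) and (16), this proves (12) and item 1. Finally, $\mathcal J(s)\uparrow\mathcal J(0)$ as $s\downarrow0$, so Lemma 5 applied to $\mu$ proves item 2. □

**Lemma 7.** *$nG_\mu(n)\to\kappa$ as $n\to\infty$.*

*Proof.* Write $(F-n)_+=F\,(1-n/F)_+$ and expand the first factor:
$$G_\mu(n)=\frac8\pi\int\tilde\mu(dy)\int_{\mathbb R}\int_0^\infty\frac{\theta^2}{u^2+\theta^2}\Big(1-\frac n{F(y+u,\theta)}\Big)_+d\theta\,du.\tag{17}$$
Rescale $(u,\theta)$ by $n^{-1/2}$. With $w=\tilde\mu(\{y\})$, dominated convergence gives
$$n^{-1}F\big(y+u/\sqrt n,\ \theta/\sqrt n\big)\to w/(u^2+\theta^2).$$
The rescaled integrand is bounded by $\mathbf 1_{\theta<1}\,\theta^2/(u^2+\theta^2)$, which is integrable. In polar coordinates, its limit integrates to $\frac\pi2\cdot\frac w4$. Hence $nG_\mu(n)\to\int\tilde\mu(\{y\})\,\tilde\mu(dy)=\kappa$. □

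**Proof of the theorem.** By (1), $4T=q_0+\frac53q_0^2+O(q_0^3)$. Lemma 4 and (12) now give (5).

For (6), put $n_0=n$ and $\Lambda=G_\mu(n)+\frac4{3n^2}$. By Lemma 7, $n\Lambda\to\kappa<1$. Fix $c>0$ and take $q_1=c\Lambda/(1-\kappa)$, so that $q_1=O(q_0)$ for this fixed $c$ and $\mu$.

- If $\kappa=0$, then $q_1/q_0\to0$, and Lemma 6(1) gives $G_\mu(1/Q)\sim G_\mu(n)$. The right side of (5) is $q_1-(1+o(1))\Lambda$.
- If $\kappa>0$, then $G_\mu(1/Q)\sim\kappa Q$ and $\Lambda\sim\kappa q_0$. The right side of (5) is $(1-\kappa)q_1-\kappa q_0+o(q_0)$.

In both cases $4(R_\mu-T)=(c-1+o(1))\Lambda$. For large $n$, this is negative if $c<1$ and positive if $c>1$. Since $R_\mu$ is monotone in $n_1$, (6) follows. □

## E PROOF OF COROLLARY 1

Item 1 follows from (6) and Lemma 7. Item 2 follows from (6) and Lemma 6(2).

For item 3, note that $\kappa=0$. The law $\tilde\mu$ is also $\alpha$-regular, because the logarithm is bi-Lipschitz on $[a,b]$. Put $r=n^{-1/(2-\alpha)}$. Constants below depend on $\mu$.

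*Upper bound.* Summing over dyadic annuli gives $F(u,\theta)\le C\theta^{\alpha-2}$. So the integrand of (4) vanishes for $\theta>C'r$. Since $\int\theta^2F\,du=\pi\theta$, we get $G_\mu(n)=O(r^2)$.

*Lower bound.* Let $y\in\operatorname{supp}\tilde\mu$ and $|u|\le\theta\le c'r$, with $c'$ small. Then
$$F(y+u,\theta)\ge\frac{\tilde\mu([y-\theta,y+\theta])}{5\theta^2}\ge2n .$$
So the integrand of (17) is at least $1/4$ on a triangle of area $(c'r)^2$.

Hence $G_\mu(n)=\Theta(r^2)$. This dominates $n^{-2}$, and (6) gives the claim. □

## F PROOF OF COROLLARY 2

The Toeplitz eigenvalues lie in $[\min f,\max f]$. By Szegő's theorem, $\tilde\mu$ is the law of $g(x)=\ln f(x)$ for $x$ uniform on the circle. Its density is
$$p(y)=\frac1{2\pi}\sum_{x:\,g(x)=y}\frac1{|g'(x)|}.$$
There are finitely many critical points. A critical point $x_*$ contributes $(c+o(1))\,|y-g(x_*)|^{-1/2}$ on one side of its critical value, where
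$$c=\frac1{\pi\sqrt{2|g''(x_*)|}}.\tag{18}$$
All other contributions are bounded.

Let $y_j$ be the distinct critical values. Then $p(y)\le C\sum_j|y-y_j|^{-1/2}$. As $r\to0$, the functions $r^{1/2}p(y_j+ry)$ converge for $y\neq0$ to a nonzero function $p_j$, which is a multiple of $|y|^{-1/2}$ on each half-line. Take $r=n^{-2/3}$. Dominated convergence near $y_j$ gives
$$n^{-1}F(y_j+ru,r\theta)\to F_j(u,\theta):=\int\frac{p_j(y)\,dy}{(u-y)^2+\theta^2},$$
since the mass outside a fixed neighbourhood of $y_j$ contributes only $O(1/n)$.

The bound on $p$ also gives $F(u,\theta)\le C\theta^{-1}(\theta+\min_j|u-y_j|)^{-1/2}$. Split the integral (4) according to the nearest $y_j$, and rescale each piece by $r$ about $y_j$. This produces a prefactor $nr^4=n^{-5/3}$. The remaining integrand is at most
$$\theta^2\big(C\theta^{-1}(\theta+|u|)^{-1/2}-1\big)_+ .$$
The $\theta$-integral of this bound is $O(\min\{1,|u|^{-3/2}\})$, which is integrable in $u$. Therefore
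$$n^{5/3}G_\mu(n)\to C_f:=\frac8\pi\sum_j\int_{\mathbb R}\int_0^\infty\theta^2(F_j-1)_+\,d\theta\,du\ \in(0,\infty).$$
Since $\kappa=0$, equation (6) gives $h_\mu(n)\sim n^{5/3}/C_f$.

Now suppose the only critical points are $0$ and $\pi$. Up to reflection, each $p_j$ equals $c\,y^{-1/2}\mathbf 1_{y>0}$, with $c$ as in (18). Write $u+i\theta=se^{i\beta}$. The Poisson integral of $p_j$ is $c\,s^{-1/2}\cos(\beta/2)$. Hence $F_j=A\,s^{-3/2}$, where $A=\pi c/(2\sin(\beta/2))$. The radial integral is
$$\int_0^\infty s^3(As^{-3/2}-1)_+\,ds=\tfrac3{20}A^{8/3},$$
and the angular integral is
$$\int_0^\pi\sin^2\beta\,\sin^{-8/3}(\beta/2)\,d\beta=4\,\mathrm B(1/6,3/2).$$
Each critical point thus contributes $\frac{24}{5\pi}\mathrm B(1/6,3/2)\,(\pi c/2)^{8/3}$ to $C_f$. By (18), $(\pi c/2)^{8/3}=|g''(x_*)|^{-4/3}/16$. This proves (7). □
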